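# Exact Limits of Data Fusion for Multi-task Newsvendor Problems with Outlier Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a quantile shared by $m$ tasks with $n$ observations each, when an $\varepsilon$-fraction of the tasks sample from unrelated distributions. We find the asymptotic minimax error with its exact constant. It is smaller than the best error under arbitrary corruption by a factor of order $\sqrt{\min\{n,\log m\}}$, and it stops improving at $m=4^n$ tasks. We also find the sharp threshold for the highest service level that can be met without unbounded overstocking. No rule that is monotone in the observations attains either limit. This includes the fusion estimator of Lam, Wang, Wu and Zhang for every fixed penalty. The improvement in rate extends to quantile regression.

## 1 INTRODUCTION

A store that wants to meet demand with probability $\tau$ must estimate the $\tau$-quantile of its demand. When $\tau$ is close to one, a short sales record may contain no observation above that quantile. Data from similar stores are then indispensable, but some of those stores may behave quite differently. Lam, Wang, Wu and Zhang (2022) address such problems by minimizing
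$$
\sum_{j=1}^m w_j\big[f_j(\theta_j)+\lambda_j\|\theta_j-\beta\|_2\big] \tag{1}
$$
over $\theta_1,\dots,\theta_m,\beta\in\mathbb R^d$, where $f_j$ is the non-smooth empirical loss of task $j$. Suppose all but $\varepsilon m$ of the true parameters lie within $\delta$ of a common point. They bound the error on the related tasks by a constant times
$$
\sqrt{\frac{d\log(mn)}{mn}}+\min\{\delta,\lambda\}+\varepsilon\lambda,
\qquad \lambda\asymp\sqrt{\frac{d\log n+\log m}{n}}. \tag{2}
$$

With many closely related tasks, the last term dominates. If the outlier datasets are arbitrary, it cannot be reduced below $\varepsilon/\sqrt n$. In the sampling model of Lam et al., however, an outlier is an ordinary task: its observations are i.i.d. from some distribution. We determine exactly what this structure is worth. The answer is expressed through the *effective degree*
$$
D(n,m)=\inf_{y>0}\frac{\tfrac12\log m+n\log\cosh y}{y}. \tag{3}
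$$
It is asymptotic to $\sqrt{n\log m}$ when $\log m=o(n)$, and it equals $n$ exactly when $m\ge4^n$.

Let $p=1-\tau$ and $\rho=\varepsilon/(1-\varepsilon)$, and let $f$ be a lower bound on the demand density near the quantile. For the classical newsvendor problem, our asymptotic results are as follows.

| | Lower bound for monotone rules, including (1) | Exact optimum over all rules |
|---|---|---|
| Error, in units of $\sqrt{p(1-p)}/f$ | $\Phi^{-1}\big(\frac{1+\rho}2\big)\big/\sqrt n$ | $(\arcsin\rho)/D$ |
| Smallest attainable stockout probability | $\log\big(\frac1{1-\rho}\big)\big/n$ | $(\arcsin\sqrt\rho)^2/D^2$ |

Thus an optimal rule must sometimes *lower* its order when an observed demand goes up. For quantile regression we give a non-asymptotic bound in which $\varepsilon\lambda$ is replaced by a term of order $\varepsilon/\sqrt{n\min\{n,\log(e+m\varepsilon^2)\}}$, provided $m\varepsilon^2\ge(d\log(mn))^2$. This order is optimal under the assumptions of Lam et al.

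### 1.1 Related Work

Program (1) belongs to the framework of Duan and Wang (2023). Tian, Li and Avella Medina (2026) show that a broad family of penalized estimators loses $\varepsilon\sqrt{d/n}$ under task contamination, which is suboptimal in $d$. The barrier $\varepsilon/\sqrt n$ for arbitrarily corrupted batches appears in Qiao and Valiant (2018). The two-point argument behind it goes back to Huber (1964); see also Chen, Gao and Ren (2018). Gupta and Kallus (2022) study pooling across many small stochastic optimization problems, with average cost as the criterion.

The closest results concern Gaussian observations whose outliers differ by a shift of the mean. There, deconvolution improves on Huber's rate (Cai and Jin, 2010; Carpentier et al., 2021). Kotekal and Gao (2024) determine the minimax rate up to constants, and Diakonikolas et al. (2025) give efficient multivariate estimators. These works use the Gaussian form of the noise. We assume no parametric form, allow the quantile to move into the tail, and obtain exact constants.

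Our problem is also related to learning binomial mixtures. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/n$ and $1/\sqrt{n\log m}$ for the mixing distribution. The order of $1/D$ is therefore familiar, as is the use of bounds on Bernstein coefficients. We need such a bound with the sharp exponent and with no polynomial factor in $n$.

Our main lower bound follows the duality method of Polyanskiy and Wu (2019), with the three-lines theorem used as in Polyanskiy, Suresh and Wu (2017). The additional step is a scaling limit to an extremal problem for entire functions, which we solve exactly. The regression estimator borrows its sign scores from regression depth (Rousseeuw and Hubert, 1999).

### 1.2 Notation

Positive constants $c,C$ may change between occurrences. Write $[m]=\{1,\dots,m\}$, and let $\Phi$ be the standard normal distribution function. Let $B_q$ be the binomial law with parameters $(n,q)$, and put $B_\nu=\int B_q\,d\nu(q)$. For $q\in[0,1]$ let
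$$A(q)=2\arcsin\sqrt q=\arccos(1-2q).$$
For an integer $l\ge0$, the function $\cos(lA(q))$ is a polynomial of degree $l$ in $q$. We write $\operatorname{osc}g=\max g-\min g$.

## 2 PROBLEM FORMULATION

Task $j\in[m]$ has a dataset $\mathcal D_j$ of $n$ i.i.d. observations from $\mathcal P_j$, and the datasets are independent. An unknown set $S\subseteq[m]$ with $|S^c|\le\varepsilon m$ indexes the related tasks, where $0<\varepsilon<1/2$. The distributions $\mathcal P_j$, $j\notin S$, are arbitrary and may all differ. Throughout, $p=1-\tau\le1/2$ and $\rho=\varepsilon/(1-\varepsilon)$.

We consider estimators $\widehat\theta$ of the common parameter. Our lower bounds also apply to task-specific estimators under the loss $\max_{j\in S}\|\widehat\theta_j-\theta^*\|_2$. Indeed, $|S|>m/2$, so each coordinate of the coordinatewise median of the $\widehat\theta_j$ has error at most that loss.

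Our estimators are built from one statistic. For real observations $y_{ji}$, define the stockout probability and the exceedance count
$$
q_j(\theta)=\mathcal P_j(y>\theta),\qquad N_j(\theta)=\#\{i:y_{ji}>\theta\}.
$$
Every polynomial $g$ of degree at most $n$ has a unique Bernstein representation
$$
g(q)=\sum_{k=0}^n\varphi_g(k)\binom nk q^k(1-q)^{n-k}.
$$
Since $N_j(\theta)$ is binomial for every task, including the outliers,
$$
U_g(\theta)=\frac1m\sum_{j=1}^m\varphi_g\big(N_j(\theta)\big)
\quad\text{satisfies}\quad
\mathbb E\,U_g(\theta)=\frac1m\sum_{j=1}^m g\big(q_j(\theta)\big). \tag{4}
$$
If $|g|\le1$ on $[0,1]$, the outliers contribute at most $\varepsilon$ to this expectation in absolute value, however large $\varphi_g$ is. A higher degree makes $g$ more sensitive near $p$, but makes $U_g$ noisier. We will show that the usable degrees end at $(1+o(1))D(n,m)$.

## 3 EXAMPLES

### 3.1 Newsvendor Problem

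With unit backorder cost $b$ and unit holding cost $h$, the cost of ordering $\theta$ is proportional to the check loss $\tau(y-\theta)^++(1-\tau)(\theta-y)^+$, where $\tau=b/(b+h)$. For continuous demand, an optimal order solves $q_j(\theta)=p$. We allow $np\to0$, in which case almost no related store has seen a demand above its optimal order.

### 3.2 Quantile Regression

Each observation is now a pair $(x,y)\in\mathbb R^d\times\mathbb R$, and the order is $x^\top\theta$. Write $q_j(\theta\mid x)=\mathcal P_j(y>x^\top\theta\mid x)$. A related task has a parameter $\theta_j^*$ with $q_j(\theta_j^*\mid x)=p$ almost surely. Covariate and noise distributions may vary across tasks.

## 4 THEORETICAL ANALYSIS

The results rest on two deterministic theorems stated in Appendix A. The proofs for this section are in Appendix C.

We begin with the newsvendor problem. In Theorems 4.1–4.3, $\varepsilon$ and $\kappa$ are fixed, $m,n\to\infty$ with $\log n=m^{o(1)}$, and $D=D(n,m)$. The parameters $p$ and $f$ may vary with $m$. Suprema range over all instances satisfying the stated assumptions.

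**Assumption 4.1 (Task Relatedness).** There is $\theta^*\in\mathbb R$ such that, for all $j\in S$, $\mathcal P_j$ is continuous and $q_j(\theta^*)=p$.

**Assumption 4.2 (Regularity).** For all $j\in S$, $\mathcal P_j$ has a density with values in $[f,\kappa f]$ on $[\theta^*-\frac p{2f},\theta^*+\frac p{2f}]$. Here $\kappa>1$ and $(\kappa+1)\arcsin\rho<\pi$.

The last inequality follows from $\kappa\rho<1$, which is the condition in the deterministic analysis of Lam et al. Every $\varepsilon<1/2$ is allowed if $\kappa$ is close enough to one.

**Theorem 4.1 (Exact Minimax Error).** *Let Assumptions 4.1 and 4.2 hold, and suppose $D^2p\to\infty$. Put*
$$
r^*=\frac{\sqrt{p(1-p)}}{f}\cdot\frac{\arcsin\rho}{D}.
$$
*For every fixed $\eta\in(0,1)$:*

*(a) some estimator satisfies $\sup\mathbb P\big(|\widehat\theta-\theta^*|>(1+\eta)r^*\big)\to0$;*

*(b) every estimator satisfies $\liminf\,\sup\mathbb P\big(|\widehat\theta-\theta^*|\ge(1-\eta)r^*\big)\ge1/2$.*

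Additional tasks thus reduce the effect of outliers even though their fraction is fixed. The gain ends at $m=4^n$, where the error is of order $1/n$ for fixed $p$ and $f$.

When $D^2p$ stays bounded there is a sharp transition, which needs no density assumption. Let $\bar q(\theta)=\max_{j\in S}q_j(\theta)$. Call a rule *safe* if $\mathbb P(\bar q(\widehat\theta)\le p)\to1$ uniformly under Assumption 4.1. Say that it *overstocks without bound* if, for every sequence $R_m>1$, there are instances whose related demands are uniform on $[0,1]$ and for which $\mathbb P(\widehat\theta\ge R_m)\to1$.

**Theorem 4.2 (Highest Service Level).** *Let Assumption 4.1 hold, and suppose $D^2p\to t\in[0,\infty)$.*

*(a) If $t>(\arcsin\sqrt\rho)^2$, there are $c=c(t,\varepsilon)>0$ and a rule with $\mathbb P\big(cp\le\bar q(\widehat\theta)\le p\big)\to1$ uniformly.*

*(b) If $t<(\arcsin\sqrt\rho)^2$, every safe rule overstocks without bound.*

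At the threshold, the expected number of exceedances at a related store is of order $1/\min\{n,\log m\}$. The outliers can then supply all but a vanishing fraction of the stores that show any exceedance.

Call a rule *monotone* if it is nondecreasing in every observation. Pooled quantiles and medians of task quantiles are monotone. So are the least and greatest solutions of (1) with the check loss, for any deterministic $w_j,\lambda_j>0$ (Lemma D.3).

**Theorem 4.3 (Monotone Rules).**

*(a) Let Assumptions 4.1 and 4.2 hold, and suppose $np\to\infty$. Every monotone rule satisfies Theorem 4.1(b) with $r^*$ replaced by*
$$
\frac{\sqrt{p(1-p)}}{f}\cdot\frac{\Phi^{-1}\big((1+\rho)/2\big)}{\sqrt n}.
$$

*(b) If $\limsup np<-\log(1-\rho)$, every safe monotone rule overstocks without bound.*

Since $D^2/n\asymp\min\{n,\log m\}\to\infty$, no deterministic tuning of (1) attains the optimal order in either problem.

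We finally allow covariates and heterogeneous parameters. The next result holds for every $n\ge1$ and $m\ge3$.

**Assumption 4.3 (Regression).** There are $\theta^*\in\mathbb R^d$, $\delta\ge0$ and $\kappa\ge1$ such that, for all $j\in S$, $\|\theta_j^*-\theta^*\|_2\le\delta$ and
$$
\kappa^{-1}\min\{1,\|\theta-\theta_j^*\|_2\}\le\mathbb E_{\mathcal P_j}|q_j(\theta\mid x)-p|\le\kappa\|\theta-\theta_j^*\|_2,\qquad\forall\theta\in\mathbb R^d.
$$

This holds for well-conditioned sub-Gaussian covariates if the conditional density is bounded above, and is bounded below near the quantile.

**Theorem 4.4 (Quantile Regression).** *Let $\xi=\sqrt{d\log(mn)/m}$.*

*(a) There is an absolute $c>0$ such that, under Assumption 4.3 with $\varepsilon+\xi\le c$, an estimator that uses neither $\delta$ nor $\kappa$ satisfies*
$$
\min\{1,\|\widehat\theta-\theta^*\|_2\}\le C_\kappa\left(\sqrt{\frac{d\log(mn)}{mn}}+\delta+\frac{\varepsilon}{\sqrt{n\min\{n,\log(e+\varepsilon/\xi)\}}}\right)
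$$
*with probability at least $1-(mn)^{-d}$.*

*(b) For every estimator there is an instance with $\delta=0$ on which, with probability at least $1/3$,*
$$
\|\widehat\theta-\theta^*\|_2\ge\frac{c_\tau\,\varepsilon}{\sqrt{n\min\{n,\log(e+m\varepsilon^2)\}}}.
$$
*The instance satisfies Assumption 4.3. All its tasks, including the outliers, satisfy the concentration, regularity and variability assumptions of Lam et al. The constants in these assumptions depend only on $\tau$.*

The two contamination terms have the same order when $m\varepsilon^2\ge(d\log(mn))^2$.

The personalization guarantee of Lam et al. can be kept. Under their assumptions, each single-task estimate is within $C\lambda$ of $\theta_j^*$ with high probability. Project $\widehat\theta$ onto the ball of radius $C\lambda$ around that estimate. The result has error at most $\min\{\|\widehat\theta-\theta_j^*\|_2,\,2C\lambda\}$, which gives (2) with the new last term.

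## 5 DISCUSSIONS

The effective degree (3) governs both the accuracy of data fusion and the service levels it can reach. The gain over arbitrary corruption relies on i.i.d. sampling within the outlier tasks, whereas the bound (2) on the related tasks does not.

Several questions remain. Our exact constants are asymptotic and concern fixed $\varepsilon$. The estimators use $\varepsilon$, and the one in Theorem 4.1 also uses $f$ and $\kappa$. For regression we give no efficient algorithm, and a logarithmic gap remains when $m\varepsilon^2$ is small relative to $(d\log(mn))^2$.

## A DETERMINISTIC RESULTS

The first theorem shows that polynomials of degree below $D$ can be estimated. The second shows that no other statistic does asymptotically better.

**Theorem A.1 (Bernstein Coefficients).** *Let $M>1$ and $\eta\in(0,1)$. If $\deg g\le(1-\eta)D(n,M)$ and $|g|\le1$ on $[0,1]$, then*
$$
\max_k|\varphi_g(k)|\le C\eta^{-1/2}M^{(1-\eta)/2},
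$$
*where $C$ is absolute.*

**Theorem A.2 (Indistinguishable Mixtures).** *Fix $\varepsilon\in(0,1/2)$, let $m\to\infty$, and put $D=D(n,m)$. Let $q_0<q_1$ be sequences in $[0,1]$ with $D[A(q_1)-A(q_0)]\to x$. Suppose that either*

*(i) $x<2\arcsin\rho$, or*

*(ii) $q_0=0$ and $x<2\arcsin\sqrt\rho$.*

*Then there are a fixed $\varepsilon'<\varepsilon$ and probability measures $\nu_0,\nu_1$ on $[0,1]$, depending on $m$, such that the laws*
$$\mu_i=(1-\varepsilon')B_{q_i}+\varepsilon'B_{\nu_i}$$
*satisfy $\chi^2(\mu_1\|\mu_0)=o(1/m)$.*

## B PROOF OF DETERMINISTIC RESULTS

### B.1 Proof of Theorem A.1

We have $\varphi_g(0)=g(0)$ and $\varphi_g(n)=g(1)$, so let $0<k<n$. Put $q=k/n$, $v=nq(1-q)$ and $z_\alpha=1-q+qe^{i\alpha}$. The Bernstein representation gives
$$
\sum_{l=0}^n\varphi_g(l)B_q(l)e^{il\alpha}=z_\alpha^n\,g(w_\alpha),\qquad w_\alpha=qe^{i\alpha}/z_\alpha,
$$
whenever $z_\alpha\ne0$.

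Note that $|w_\alpha|+|1-w_\alpha|=1/|z_\alpha|$. Define $y\ge0$ by $\cosh y=1/|z_\alpha|$. Lemma D.1(a) and definition (3) yield
$$
|g(w_\alpha)|\le e^{(1-\eta)D(n,M)y}\le\big(\sqrt M\,|z_\alpha|^{-n}\big)^{1-\eta}.
$$
For $|\alpha|\le\pi$,
$$|z_\alpha|^2=1-4q(1-q)\sin^2(\alpha/2)\le\exp\big(-4q(1-q)\alpha^2/\pi^2\big).$$
Fourier inversion now gives
$$
|\varphi_g(k)|\,B_q(k)\le\frac{M^{(1-\eta)/2}}{2\pi}\int_{-\pi}^{\pi}|z_\alpha|^{\eta n}\,d\alpha\le\frac{CM^{(1-\eta)/2}}{\sqrt{\eta v}}.
$$
By Stirling's formula, $B_q(k)\ge c/\sqrt v$. The claim follows. ∎

### B.2 Proof of Theorem A.2

Choose $0<\varepsilon_1<\varepsilon'<\varepsilon$ so that $\rho_1=\varepsilon_1/(1-\varepsilon')$ exceeds $\sin(x/2)$ in case (i), and exceeds $\sin^2(x/2)$ in case (ii).

**Step 1: duality.** For $\varphi\in\mathbb R^{n+1}$ let $g(q)=\mathbb E_{B_q}\varphi$. For probability measures $\sigma_0,\sigma_1,\sigma_2$ on $[0,1]$ let
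$$
\Lambda(\sigma,\varphi)=2\Big[g(q_1)-g(q_0)+\rho_1\int g\,d(\sigma_1-\sigma_0)\Big]-\mathbb E_{B_{\sigma_2}}\varphi^2.
$$
This is concave and continuous in $\varphi$. It is affine and weakly continuous in $\sigma$, which ranges over a compact convex set. By Sion's (1958) minimax theorem,
$$
\inf_\sigma\sup_\varphi\Lambda=\sup_\varphi\Big\{2J(\varphi)-\max_q\mathbb E_{B_q}\varphi^2\Big\},
\qquad J(\varphi)=g(q_1)-g(q_0)-\rho_1\operatorname{osc}g.
$$
Optimizing over the scale of $\varphi$ shows that this value is $\Gamma_m^2$, where
$$\Gamma_m=\sup\Big\{J(\varphi):\max_q\mathbb E_{B_q}\varphi^2\le1\Big\}.$$

Take $\sigma$ within $m^{-2}$ of the infimum, and set
$$
\mu_i=(1-\varepsilon')B_{q_i}+\varepsilon_1B_{\sigma_i}+(\varepsilon'-\varepsilon_1)B_{\sigma_2}.
$$
These laws have the required form. Maximizing $\Lambda$ coordinate by coordinate gives
$$
\sum_k\frac{(\mu_1(k)-\mu_0(k))^2}{(1-\varepsilon')^2B_{\sigma_2}(k)}\le\Gamma_m^2+m^{-2},
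$$
with the convention $0/0=0$. Since $\mu_0\ge(\varepsilon'-\varepsilon_1)B_{\sigma_2}$, it remains to prove that $\Gamma_m=o(m^{-1/2})$.

**Step 2: growth in a strip.** Suppose that, along a subsequence, there are $\varphi$ with $\max_q\mathbb E_{B_q}\varphi^2\le1$ and $J(\varphi)\ge c/\sqrt m$. Then $\operatorname{osc}g\ge c/\sqrt m$.

For complex $w$, take $q=|w|/(|w|+|1-w|)$ to obtain
$$
|g(w)|\le(|w|+|1-w|)^n\,\mathbb E_{B_q}|\varphi|\le(|w|+|1-w|)^n.
$$
Let $\bar g\in[-1,1]$ be the midpoint of the range of $g$ on $[0,1]$. Define the even trigonometric polynomial
$$
G(\zeta)=\frac{2}{\operatorname{osc}g}\Big[g\Big(\frac{1-\cos\zeta}2\Big)-\bar g\Big].
$$
It satisfies $|G|\le1$ on $\mathbb R$ and $G(A(q_1))-G(A(q_0))\ge2\rho_1$. By identity (8) in Appendix D,
$$|G(u+iy)|\le(4/c)\sqrt m\,\cosh^ny.$$

Choose $y_m>0$ with $\frac12\log m+n\log\cosh y_m\le(1+1/m)Dy_m$. Then $Dy_m\ge\frac14\log m\to\infty$, so $|G|\le e^{(1+o(1))Dy_m}$ on the lines $\operatorname{Im}\zeta=\pm y_m$. The three-lines theorem gives
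$$
|G(u+iy)|\le e^{(1+o(1))D|y|},\qquad|y|\le y_m.
$$

**Step 3: the scaling limit.** The functions $z\mapsto G(A(q_0)+z/D)$ are locally uniformly bounded on $\mathbb C$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $H$. This function is real on $\mathbb R$ and satisfies
$$
|H(z)|\le e^{|\operatorname{Im}z|},\qquad H(x)-H(0)\ge2\rho_1.
$$
In case (i), Lemma D.1(c) gives $H(x)-H(0)\le2\sin(x/2)<2\rho_1$, a contradiction.

In case (ii), $H$ is even. Apply Lemma D.1(c) first to $H$ and then to $H(\cdot+x)-H(\cdot)$. This gives
$$
2|H(x)-H(0)|=|H(x)-2H(0)+H(-x)|\le4\sin^2(x/2)<4\rho_1,
$$
again a contradiction. ∎

## C PROOF OF SECTION 4

Fix $\bar\omega<1$. Let $g$ be a sequence of polynomials with $\deg g\le\bar\omega D$ and $|g|\le1$ on $[0,1]$. As $\theta$ varies, the vector $(N_j(\theta))_j$ takes at most $mn+1$ values. Theorem A.1 and Lemma C.1 therefore give
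$$
\sup_\theta|U_g(\theta)-\mathbb EU_g(\theta)|=O_{\mathbb P}\Big(\sqrt{m^{\bar\omega-1}\log(mn)}\Big)=o_{\mathbb P}(1), \tag{5}
$$
uniformly over instances, in the setting of Theorems 4.1–4.3.

### C.1 Proof of Theorem 4.1

Put $\sigma=\sqrt{p(1-p)}$ and $s=\sigma/(fD)$. Since $D^2p\to\infty$, we have $s=o(p/f)$. Since $A'(q)=1/\sqrt{q(1-q)}$, we also have
$$D[A(p+x\sigma/D)-A(p)]\to x$$
locally uniformly in $x$.

Write $u=(\theta^*-\theta)/s$. For bounded $u$ and large $m$, Assumption 4.2 gives
$$
q_j(\theta)=p+x_j\sigma/D\quad\text{with }x_j\text{ between }u\text{ and }\kappa u,\qquad j\in S. \tag{6}
$$

**Upper bound, Step 1: an initial interval.** Take the Fejér mean of order $l=\lfloor D/2\rfloor$ of the even $2\pi$-periodic function equal to $\operatorname{sgn}(|\zeta|-A(p))$ on $[-\pi,\pi]$. Substituting $\zeta=A(q)$ gives a polynomial $g_0$ of degree at most $l$, with $|g_0|\le1$ on $[0,1]$.

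The normalized Fejér kernel has mass at most $\pi/((l+1)t)$ outside $[-t,t]$. Hence
$$
|g_0(q)-\operatorname{sgn}(q-p)|\le\frac{4\pi}{D|A(q)-A(p)|}.
$$
Fix $r_0$ with $1-8\pi/r_0>\rho$. By (6) and monotonicity of $q_j$, for large $m$ all $j\in S$ and $\theta\le\theta^*-r_0s$ satisfy $A(q_j(\theta))-A(p)\ge r_0/(2D)$. For these $\theta$, (4) gives
$$\mathbb EU_{g_0}(\theta)\ge(1-\varepsilon)(1-8\pi/r_0)-\varepsilon>0.$$
The symmetric negative bound holds for $\theta\ge\theta^*+r_0s$. By (5), $c_0=\inf\{\theta:U_{g_0}(\theta)\le0\}$ is within $r_0s$ of $\theta^*$ with probability tending to one.

**Step 2: sine-shaped tests.** Fix $\omega\in(0,1)$ and let $l=\lfloor\omega D\rfloor$. Since $lA(p)\to\infty$, we can choose $\gamma\in(0,1]$ with
$$lA(\gamma p)\equiv-\pi/2\pmod{2\pi},\qquad A(p)-A(\gamma p)\le2\pi/l.$$
Then $\gamma\to1$. The polynomial $g_\omega(q)=\cos(lA(\gamma q))$ has degree $l$ and is bounded by one on $[0,1]$. Moreover,
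$$g_\omega(p+x\sigma/D)\to\sin(\omega x)$$
locally uniformly in $x$.

Fix $a>\arcsin\rho$ with $(\kappa+1)a<\pi$. If $a\le\omega u$ and $\kappa\omega u\le\pi-a$, then (4) and (6) give
$$\mathbb EU_{g_\omega}(\theta)\ge(1-\varepsilon)\sin a-\varepsilon-o(1),$$
which is positive and bounded away from zero. The case $u<0$ is symmetric. Thus, by (5), with probability tending to one the following holds for all $\theta$ with $\kappa\omega|u|\le\pi-a$:
$$
U_{g_\omega}(\theta)>0\ \Rightarrow\ \theta^*\ge\theta-\frac{as}\omega,
\qquad
U_{g_\omega}(\theta)\le0\ \Rightarrow\ \theta^*\le\theta+\frac{as}\omega. \tag{7}
$$

**Step 3: bisection.** Fix $\bar\omega\in(0,1)$. Given an interval $[c_i-r_is,\,c_i+r_is]$ containing $\theta^*$, apply (7) at $\theta=c_i$ with
$$\omega_i=\min\Big\{\bar\omega,\frac{\pi-a}{\kappa r_i}\Big\}.$$
The next interval is $[c_i-as/\omega_i,\,c_i+r_is]$ if the statistic is positive, and $[c_i-r_is,\,c_i+as/\omega_i]$ otherwise. It contains $\theta^*$ and has half-width $r_{i+1}s$, where
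$$
r_{i+1}=\frac12\Big(r_i+\max\Big\{\frac a{\bar\omega},\frac{\kappa a}{\pi-a}\,r_i\Big\}\Big).
$$
This recursion is deterministic. It is a contraction because $\kappa a<\pi-a$, and its fixed point is $a/\bar\omega$.

Choose $a$ and $\bar\omega$ so that $a/\bar\omega<(1+\eta)\arcsin\rho$. After a fixed number of steps, the midpoint has error at most $(1+\eta)r^*$. Only finitely many fixed values of $\omega$ are used, so (7) holds for all of them with probability tending to one. This proves (a).

**Lower bound.** Fix $x$ with $(1-\eta)\arcsin\rho<x/2<\arcsin\rho$. Let $q_0=p$, $q_1=p+x\sigma/D$ and $f'=f(1-p)/(1-q_1)$. Define
$$
Q_0=\operatorname{Unif}[-(1-p)/f',0],\qquad Q_1=\operatorname{Unif}[0,p/f'],\qquad P_q=(1-q)Q_0+qQ_1.
$$
The densities of $P_{q_0}$ and $P_{q_1}$ lie in $[f,(1+o(1))f]$ on their common support. Their $\tau$-quantiles are
$$0\qquad\text{and}\qquad\frac{(q_1-p)\,p}{f'q_1}=(1+o(1))xs.$$
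Both laws therefore satisfy Assumption 4.2 for large $m$.

Theorem A.2(i) and Lemma C.2 give two priors on instances, with related distributions $P_{q_0}$ and $P_{q_1}$, whose data laws are at total variation distance $o(1)$. Under either prior, $|S^c|\le\varepsilon m$ with probability tending to one, because $\varepsilon'<\varepsilon$. The two quantiles are eventually more than $2(1-\eta)r^*$ apart. So the two error probabilities of any estimator sum to at least $1-o(1)$. This proves (b). ∎

### C.2 Proof of Theorem 4.2

Here $D\to\infty$, so $p\to0$ and $DA(p)\to2\sqrt t$.

(a) Choose $\omega\in(0,1)$ with $\arcsin\sqrt\rho<\omega\sqrt t<\pi/2$. Let $l=\lfloor\omega D\rfloor$ and
$$g(q)=\sin^2\big(lA(q)/2\big).$$
This is a polynomial of degree $l$. It satisfies $0\le g(q)\le\min\{1,l^2q\}$ on $[0,1]$, and $g(p)\to\sin^2(\omega\sqrt t)>\rho$.

By (4), there is a constant $\gamma\in(0,t)$ such that $\mathbb EU_g(\theta^*)\ge\varepsilon+3\gamma$ for large $m$. Put $c=\gamma/t$. For large $m$, every $\theta$ with $\bar q(\theta)\le cp$ satisfies
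$$\mathbb EU_g(\theta)\le\varepsilon+l^2cp\le\varepsilon+\gamma.$$
Define
$$\widehat\theta=\sup\{\theta:U_g(\theta)\ge\varepsilon+2\gamma\},$$
with an arbitrary value if the set is empty. By (5), with probability tending to one,
$$\theta^*\le\widehat\theta\le\inf\{\theta:\bar q(\theta)\le cp\}.$$
Since $\bar q$ is continuous and nonincreasing, $cp\le\bar q(\widehat\theta)\le p$.

(b) Fix $t'$ with $t<t'<(\arcsin\sqrt\rho)^2$. Take $q_0=0$, $q_1=t'/D^2$, $Q_0=\operatorname{Unif}[0,1]$ and $Q_1=\operatorname{Unif}[R_m,R_m+1]$. Theorem A.2(ii) and Lemma C.2 give two priors whose data laws are at distance $o(1)$. Under each, $|S^c|\le\varepsilon m$ with probability tending to one.

Under prior 1, any order below $R_m$ has stockout probability at least $q_1$, which exceeds $p$ for large $m$. A safe rule therefore has $\mathbb P(\widehat\theta\ge R_m)\to1$ under prior 1, and hence also under prior 0. The same must hold along some sequence of admissible instances drawn from prior 0. Their related demands are uniform on $[0,1]$. ∎

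### C.3 Proof of Theorem 4.3

Let $P^{(0)},P^{(1)}$ be laws on an interval $[a,b]$. Suppose their $n$-fold products $W_0,W_1$ have total variation distance $v>0$, with $\limsup v<\rho$. Put
$$\varepsilon'=\frac v{1+v},\qquad V_0=\frac{(W_1-W_0)^+}v,\qquad V_1=\frac{(W_0-W_1)^+}v.$$
Then $\limsup\varepsilon'<\varepsilon$, and
$$(1-\varepsilon')W_0+\varepsilon'V_0=(1-\varepsilon')W_1+\varepsilon'V_1.$$

Draw $m$ independent datasets from this common law. Using the first representation, replace each dataset drawn from $V_0$ by $n$ i.i.d. draws from $\operatorname{Unif}[b,b+1]$. This can only increase a monotone rule. Using the second representation, replace each dataset drawn from $V_1$ by i.i.d. draws from $\operatorname{Unif}[a-1,a]$. This can only decrease it.

We obtain two priors in which every task is i.i.d., the related law is $P^{(i)}$, and $|S^c|\le\varepsilon m$ with probability tending to one. They satisfy
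$$
\mathbb P_0(\widehat\theta\ge z)\ge\mathbb P_1(\widehat\theta\ge z),\qquad\forall z\in\mathbb R.
$$

For (a), use the two laws from Appendix C.1 with $q_1=p+x\sigma/\sqrt n$. The likelihood ratio of $B_{q_1}$ to $B_p$ is monotone, so $v$ equals the Kolmogorov distance between them. The central limit theorem gives $v\to2\Phi(x/2)-1$. This limit is below $\rho$ whenever $x/2<\Phi^{-1}((1+\rho)/2)$. The quantiles differ by $(1+o(1))x\sigma/(f\sqrt n)$. Taking $z$ to be their midpoint proves (a).

For (b), use the laws from Appendix C.2 with $q_1=t'/n$, where $\limsup np<t'<-\log(1-\rho)$. Then $v=1-(1-q_1)^n\to1-e^{-t'}<\rho$. Take $z=R_m$ and conclude as before. ∎

### C.4 Proof of Theorem 4.4

**Upper bound.** Put $K=\log(e+\varepsilon/\xi)$. Let $k$ be the largest odd integer not exceeding $\max\{1,\min(n/12,\sqrt{nK/6})\}$. Then $k\ge c\sqrt{n\min\{n,K\}}$. Define
$$
h(t)=\Big(\frac{\sin(k\arcsin t)}{kt}\Big)^2,\qquad g(t)=\frac{\int_0^th}{\int_0^1h}.
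$$
Since $k$ is odd, $g$ is an odd polynomial of degree $2k-1$. It is nondecreasing and bounded by one on $[-1,1]$. On $(0,1]$ we have $h(t)\le\min\{1,(kt)^{-2}\}$, and on $(0,1/k]$ we have $h(t)\ge4/\pi^2$. Hence
$$g(t)\ge2kt/\pi^2,\qquad0\le t\le1/k.$$

For $b$ in the grid $\{0,\frac1{mn},\dots,1\}$, let $\varphi_b$ be the Bernstein coefficients of $q\mapsto g(q-b)$. If $k=1$, then $|\varphi_b|\le1$. Otherwise Lemma D.2 gives $2k\le D(n,e^{4K})/2$, and Theorem A.1 with $\eta=1/2$ gives $|\varphi_b|\le Ce^K$.

For $\theta,v\in\mathbb R^d$ let
$$
Z_{ji}=\tfrac12+\tfrac12\operatorname{sgn}(x_{ji}^\top v)\big(\mathbf 1\{y_{ji}>x_{ji}^\top\theta\}-p\big)\in[0,1],\qquad z_j(\theta,v)=\mathbb EZ_{ji}.
$$
Given the data, let $I_{ji}$ be independent Bernoulli variables with means $Z_{ji}$, and set
$$
U_b(\theta,v)=\frac1m\sum_j\mathbb E\Big[\varphi_b\Big(\sum_iI_{ji}\Big)\,\Big|\,\mathcal D_j\Big].
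$$
Unconditionally $\sum_iI_{ji}\sim B_{z_j}$, so $\mathbb EU_b=m^{-1}\sum_jg(z_j-b)$.

A family of $mn$ affine functions on $\mathbb R^d$ has at most $(Cmn)^d$ sign patterns. So the vector of summands of $U_b$ takes at most $(Cmn)^{2d+1}$ values as $(\theta,v,b)$ varies. By Lemma C.1, with probability at least $1-(mn)^{-d}$,
$$
\sup_{\theta,v,b}|U_b-\mathbb EU_b|\le Ce^K\xi\le C'(\varepsilon+\xi).
$$
We work on this event.

Let $w=C''(\varepsilon+\xi)/k$ with $C''$ large. If $\varepsilon+\xi$ is small enough, then $w\le1/k$ and
$$(1-\varepsilon)g(w)>\varepsilon+C'(\varepsilon+\xi).$$
Thus $U_b>0$ for $b\le\min_{j\in S}z_j-w$, and $U_b<0$ for $b\ge\max_{j\in S}z_j+w$. Let $\widehat z(\theta,v)$ be the smallest grid point with $U_b\le0$, or $1$ if there is none. Then
$$
\min_{j\in S}z_j-w\le\widehat z\le\max_{j\in S}z_j+w+\frac1{mn}.
$$

Let $\widehat\theta$ minimize $\max_v\widehat z(\theta,v)$, a function with finitely many values. For $j\in S$, Assumption 4.3 gives $2z_j(\theta^*,v)-1\le\kappa\delta$ for every $v$. For $v=\theta^*-\theta$, we have
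$$\operatorname{sgn}(x^\top v)\,[q_j(\theta\mid x)-q_j(\theta^*\mid x)]=|q_j(\theta\mid x)-q_j(\theta^*\mid x)|.$$
Consequently,
$$
2z_j(\theta,\theta^*-\theta)-1\ge\mathbb E|q_j(\theta\mid x)-p|-2\kappa\delta\ge\kappa^{-1}\min\{1,\|\theta-\theta^*\|_2\}-3\kappa\delta.
$$
Comparing the objective at $\widehat\theta$ and at $\theta^*$ yields
$$
\min\{1,\|\widehat\theta-\theta^*\|_2\}\le\kappa\Big(4\kappa\delta+4w+\frac2{mn}\Big).
$$
The lower bound on $k$ now proves (a).

**Lower bound.** Let $x=(1,x')$ with $x'\sim N(0,I_{d-1})$. Under $P_q$, let $y\sim(1-q)N(0,1)+qN(1,1)$ independently of $x$. The true parameter is $(\vartheta(q),0,\dots,0)$, where $\vartheta(q)$ is the $\tau$-quantile of $y$. Implicit differentiation gives $\vartheta'(q)\ge c_\tau$.

Uniformly in $q\in[0,1]$, the density $\psi_q$ of $y$ is bounded, Lipschitz, and bounded below on compact sets. This gives Assumption 4.3. It also shows that the Hessian $\mathbb E[xx^\top\psi_q(x^\top\theta)]$ is Lipschitz and is well conditioned on bounded balls. The subgradient $x(\mathbf 1\{y\le x^\top\theta\}-\tau)$ is sub-Gaussian. Given $x$, it changes between $\theta$ and $\theta'$ only if $y$ falls in an interval of length $|x^\top(\theta-\theta')|$. Boundedness of $\psi_q$ and Gaussian moment bounds then give the second variability condition of Lam et al.

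We use the standard moment-matching method. Put
$$
\varepsilon'=\frac\varepsilon{10},\quad k=\min\{n,\lceil\log_2(e+m\varepsilon^2)\rceil+5\},\quad R=\sqrt{\frac k{8n}},\quad\Delta=\frac{\varepsilon'R}k,
$$
and parametrize the laws by $z=2q-1\in[-R,R]$. By Lemma D.1(b), every polynomial $g$ of degree at most $k$ satisfies
$$|g(\Delta)-g(0)|\le\varepsilon'\operatorname{osc}_{[-R,R]}g.$$
Apply the separating hyperplane theorem to the compact convex set of moment differences of two probability measures on $[-R,R]$. It yields probability measures $\nu_0,\nu_1$ such that
$$
\varsigma=(1-\varepsilon')(\boldsymbol\delta_\Delta-\boldsymbol\delta_0)+\varepsilon'(\nu_1-\nu_0)
$$
annihilates all polynomials of degree at most $k$. Here $\boldsymbol\delta_z$ is the point mass at $z$. Also, $|\int z^ld\varsigma|\le3\varepsilon'R^l$ for $l\ge1$.

Let $\mu_0,\mu_1$ be the corresponding binomial mixtures, with $q_0=1/2$ and $q_1=(1+\Delta)/2$. Relative to uniform signs $b_i\in\{\pm1\}$, the likelihood of $n$ labels is $\prod_i(1+zb_i)$. Since $\mu_0\ge B_{1/2}/2$, Parseval's identity gives
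$$
\chi^2(\mu_1\|\mu_0)\le2\sum_{l=k+1}^n\binom nl(3\varepsilon'R^l)^2\le18\varepsilon'^2\sum_{l=k+1}^n(e/8)^l\le\frac{1}{100m}.
$$
By Lemma C.2, the two data laws are at distance at most $0.1$. By Markov's inequality, each prior has $|S^c|>\varepsilon m$ with probability at most $0.1$. The first coordinates of the two parameters differ by at least $c_\tau\Delta/2$. On some admissible instance, the error is therefore at least $c_\tau\Delta/4$ with probability at least $0.45-0.1>1/3$. Since $\Delta=\varepsilon'/\sqrt{8nk}$, this proves (b). ∎

### C.5 Supporting Lemmas for Section 4

**Lemma C.1 (Uniform Deviation).** *Let $\mathcal H$ be a class of functions of a dataset, bounded by $B$ in absolute value. Suppose that, for any datasets, $(h(\mathcal D_j))_{j\in[m]}$ takes at most $\Pi$ values as $h$ ranges over $\mathcal H$. Then, with probability at least $1-e^{-t}$,*
$$
\sup_{h\in\mathcal H}\Big|\frac1m\sum_j\big[h(\mathcal D_j)-\mathbb Eh(\mathcal D_j)\big]\Big|\le CB\sqrt{\frac{\log(2\Pi)+t}m}.
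$$

*Proof.* Symmetrization and the sub-Gaussian maximal inequality bound the expected supremum by $2B\sqrt{2\log(2\Pi)/m}$. The bounded differences inequality gives the tail bound. These steps need only independence of the datasets. ∎

**Lemma C.2 (Reduction to Counts).** *Let $P_q=(1-q)Q_0+qQ_1$. Under prior $i\in\{0,1\}$, generate the tasks independently as follows. With probability $1-\varepsilon'$, the task is related and has law $P_{q_i}$. Otherwise it has law $P_q$ with $q\sim\nu_i$. Then the two data laws have total variation distance at most $\sqrt{m\chi^2(\mu_1\|\mu_0)/2}$, where $\mu_i=(1-\varepsilon')B_{q_i}+\varepsilon'B_{\nu_i}$.*

*Proof.* Under prior $i$, a dataset can be generated by first drawing $N\sim\mu_i$. One then fills $N$ uniformly chosen positions from $Q_1$ and the others from $Q_0$. The second stage does not depend on $i$. Apply data processing, Pinsker's inequality and $\mathrm{KL}\le\chi^2$. ∎

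## D TECHNICAL LEMMAS

**Lemma D.1.**

*(a) If $\deg g\le l$ and $|g|\le1$ on $[0,1]$, then $|g(w)|\le e^{ly}$ for complex $w$, where $y\ge0$ and $\cosh y=|w|+|1-w|$.*

*(b) If $\deg g\le k$, then $|g'(z)|\le(k/R)\operatorname{osc}_{[-R,R]}g$ for real $|z|\le R/2$.*

*(c) Let $H$ be entire of exponential type at most one, real on $\mathbb R$, with $|H|\le B$ on $\mathbb R$. Then $|H(u+x)-H(u)|\le2B\sin(x/2)$ for $u\in\mathbb R$ and $0\le x\le\pi$.*

*Proof.* These are classical inequalities of Bernstein. For (a), direct computation gives
$$
|w|+|1-w|=\cosh y\qquad\text{when }w=\frac{1-\cos(u+iy)}2. \tag{8}
$$
By the maximum principle, a trigonometric polynomial of degree $l$ that is bounded by one on $\mathbb R$ is bounded by $e^{l|y|}$ at $u+iy$.

For (b), center $g$ and apply Bernstein's inequality $|g'(z)|\le k\max_{[-R,R]}|g|/\sqrt{R^2-z^2}$.

For (c), the stated hypotheses imply $H'^2+H^2\le B^2$ on $\mathbb R$ (Duffin and Schaeffer, 1937; Boas, 1954, §11.4). Hence $\arcsin(H/B)$ is 1-Lipschitz. Now use $|\sin a-\sin b|\le2|\sin((a-b)/2)|$. ∎

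**Lemma D.2.** *For $M>1$,*
$$\min\{n/3,\sqrt{2n\log M/3}\}\le D(n,M)\le\min\{n,\sqrt{n\log M}\}.$$
*If $M\ge4^n$, then $D(n,M)=n$. Otherwise $D(n,M)=nu$, where $u\in(0,1)$ solves*
$$(1+u)\log(1+u)+(1-u)\log(1-u)=\frac{\log M}n.$$

*Proof.* The bounds follow from $\frac13\min\{y,y^2\}\le\log\cosh y\le\min\{y,y^2/2\}$. For $u\in(0,1]$, definition (3) shows that $D\ge nu$ if and only if
$$2\sup_{y>0}(uy-\log\cosh y)\le(\log M)/n.$$
The left side equals $(1+u)\log(1+u)+(1-u)\log(1-u)$. This function is increasing, is asymptotic to $u^2$ at zero, and equals $\log4$ at one. ∎

**Lemma D.3.** *For $d=1$, the check loss and deterministic $w_j,\lambda_j>0$, program (1) has a least and a greatest solution. Both are coordinatewise nondecreasing in the data.*

*Proof.* We use the argument of Topkis (1978). Write $F(u,y)$ for the objective, where $u=(\theta_1,\dots,\theta_m,\beta)$ and $y$ is the data vector. Each term is a convex function of a difference of two coordinates of $(u,y)$, so $F$ is submodular.

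Let $y\le y'$ have solutions $u,u'$. Then
$$F(u\wedge u',y)+F(u\vee u',y')\le F(u,y)+F(u',y').$$
So $u\wedge u'$ is a solution for $y$, and $u\vee u'$ is a solution for $y'$. Taking $y=y'$ shows that the nonempty compact solution set is a lattice, and so has least and greatest elements. The general case gives their monotonicity. ∎
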